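# EXACT TENSOR COMPLETION WITH MISSING FIBERS AND SLICES VIA ORIENTATION INVARIANT TUBAL NUCLEAR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-way data often lose whole fibers and slices, in several directions at once. We determine how much of this damage the Orientation Invariant Tubal Nuclear Norm (OITNN) can repair. If fibers of an incoherent $K$-way tensor of side $d$ and Tucker rank $r$ are erased at random in every direction, OITNN minimization is exact at a sampling ratio of order $r/d$, up to logarithms. This is optimal for the norm. A single tubal nuclear norm typically fails after polylogarithmically many erasures. If each mode carries $s$ frequencies, OITNN also restores slices that were never observed. For bounded rank, the critical fraction of surviving slices per mode is $(s/d)^{1/K}$ up to logarithms, and no orientation can be omitted. We also prove consistency under missing fibers at a constant noise level.

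**Key words:** *tensor completion, tensor SVD, structured sampling, dual certificate*

**Mathematics Subject Classification:** *15A69, 90C25, 60B20*

## 1 Introduction

Imaging data are often damaged in larger units than entries. A dead pixel erases a fiber of a video, a faulty detector erases a line of a spectral band, and a dropped frame erases a slice. Most completion theory nevertheless assumes independent sampling of entries.

Among convex models, the Tubal Nuclear Norm (TNN) measures low-rankness after a Fourier transform along one mode. Zhang and Aeron [18] proved that it completes incoherent tensors from random entries, and also from random tubes, that is, fibers along the transformed mode. Later guarantees cover cross-concentrated sampling [12] and deterministic patterns in which every horizontal and lateral slice is almost fully observed [10]. Outside this framework, sampling of fibers in one direction has been treated algebraically [11]. Missing slices have been treated empirically by delay embedding [17], and by compressed sensing when the signal is sparse [3, 4].

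OITNN [14], like the related norm in [19], adds the TNNs of several orientations. Wang, Zhou, Jin and Zhao [15] bounded its error under uniform sampling, where a sampling ratio of about $r/d$ suffices. Citing [8, 9], they argue that it cannot need essentially fewer samples than TNN. About half of their experiments, however, erase fibers in every direction. On tensors with a short mode this erases whole slices too, and there OITNN has its largest advantage. Their theorem does not cover this strongly dependent sampling, and we know of no other recovery guarantee for a tubal norm that does.

We ask how much of such a pattern OITNN can fill in, and whether several orientations are needed to do so. We obtain three kinds of results.

1). We prove exact recovery when fibers and slices are missing in all $K$ directions, at vanishing sampling ratios. Under missing fibers we also bound the error of the noisy estimator of [15].

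2). We prove lower bounds. For missing fibers they match up to logarithms, including the dependence on the rank. For missing slices they match up to logarithms and a factor $r$.

3). We show that a single TNN typically fails even when almost every entry is observed. Thus the limitation noted in [15] does not extend to the non-uniform scheme of that paper. The failure is attributed there to missing tubes, but for our tensors it is caused by the fibers *across* the tubes.

Sec. 2 fixes notation and Sec. 3 sets up the problem. The guarantees are in Sec. 4 and the lower bounds in Sec. 5. Sec. 6 discusses limitations, and the appendices contain the proofs.

## 2 Notations and Preliminaries

**Notations.** Fix $K\ge3$ and let $D=d^K$. Tensors are real and indexed by $x\in\mathbb Z_d^K$, and modes are numbered modulo $K$. A *fiber* fixes all indices but one, and a *slice* fixes one index. We write $\odot$ for the entrywise product, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|\cdot\|$, $\|\cdot\|_*$ for the spectral and nuclear norms. $P_U$ is the orthogonal projector onto $U$.

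Constants $C$ depend only on $K$ and, in Sec. 4, on the smallest weight. We write $x\lesssim y$ for $x\le C(\log d)^Cy$. "W.h.p." means with probability at least $1-d^{-c}$, where $c$ can be made arbitrarily large by enlarging the constants. We take union bounds over polynomially many such events without comment. Finally, $\Gamma=C_0(\log d)^{C_0}$, where $C_0$ is large compared with the constants hidden in $\lesssim$.

### 2.1 Orientation Invariant TNN

Let $\mathcal X[t,g]$ be the $d\times d^{K-2}$ matrix obtained by contracting mode $t$ of $\mathcal X$ with a vector $g$, with rows indexed by mode $t-1$. Put $\chi_\omega(x)=d^{-1/2}e^{-2\pi i\omega x/d}$. The matrices $\mathcal X[t,\chi_\omega]$ are the *Fourier slices* in orientation $t$. Define

$$f_t(\mathcal X)=\sum_\omega\|\mathcal X[t,\chi_\omega]\|_*,\qquad \|\mathcal X\|_{(t)}=\max_\omega\|\mathcal X[t,\chi_\omega]\|,\qquad \|\mathcal X\|_\wedge=\max_{t,\omega}\|\mathcal X[t,\chi_\omega]\|_\infty .$$

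For weights $w_t\ge0$ with sum one, let $f=\sum_tw_tf_t$. Up to a factor $\sqrt d$, $f_t$ is the TNN of the mode-$(t-1,t)$ 3D-unfolding, and $f$ with positive weights is the OITNN of [14, 15].

Fix a tensor $\mathcal L^*\ne0$. Its *sign tensor* $\mathcal S_t$ is obtained by replacing every nonzero singular value of every $\mathcal L^*[t,\chi_\omega]$ by one. Put $\mathcal S=\sum_tw_t\mathcal S_t$. Let $N_t$ be the space of tensors whose Fourier slices in orientation $t$ have column and row spaces orthogonal to those of the corresponding slices of $\mathcal L^*$. The matrix formula of [16], applied slice by slice, gives

$$\partial f_t(\mathcal L^*)=\{\mathcal S_t+\mathcal W:\ \mathcal W\in N_t,\ \|\mathcal W\|_{(t)}\le1\}.\tag{2.1}$$

### 2.2 Probabilistic Tools

Let $M_y$ be fixed complex matrices with at most $D$ rows and columns, and put $v=\|\sum M_yM_y^*\|^{1/2}+\|\sum M_y^*M_y\|^{1/2}$. For independent Bernoulli($\pi$) variables $b_y$, the matrix Bernstein inequality [13] gives w.h.p.

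$$\Big\|\sum_y(b_y/\pi-1)M_y\Big\|\lesssim\pi^{-1/2}v+\pi^{-1}\max_y\|M_y\|.\tag{2.2}$$

With independent standard Gaussian or sign coefficients, the bound is $\lesssim v$ [13].

We also use Maurer's contraction inequality [7]. Let $(u_y)_y$ range over a bounded set of tuples of Euclidean vectors, and let $h$ be $\Lambda$-Lipschitz on these vectors. For independent signs $\epsilon$,

$$\mathbb E\sup\sum_y\epsilon_yh(u_y)\le\sqrt2\,\Lambda\;\mathbb E\sup\sum_{y,i}\epsilon_{y,i}u_y(i).\tag{2.3}$$

## 3 Completion with Missing Fibers and Slices via OITNN

### 3.1 The Observation Model

**Assumption 3.1** (Sampling). Each slice survives with probability $\theta$ and each fiber with probability $q$, all independently. An entry is observed if all $K$ slices and all $K$ fibers through it survive.

Let $A_k\subset\mathbb Z_d$ index the surviving mode-$k$ slices, and let $b^k(x)$ indicate that the mode-$k$ fiber through $x$ survives. Let $\Omega$ be the observed set and $\mathcal B$ its indicator. The sampling ratio is

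$$p=\theta^Kq^K.$$

For $\theta=1$ this is the non-uniform scheme of [15, Sec. 6], parametrized by the survival probability. We observe $\mathcal Y=\mathcal B\odot(\mathcal L^*+\sigma\mathcal E)$, where $\mathcal E$ has independent standard Gaussian entries. For $\sigma=0$ and $\sigma>0$ respectively, the estimators are

$$\hat{\mathcal L}\in\operatorname{argmin}\{f(\mathcal L):\ \mathcal B\odot\mathcal L=\mathcal Y\},\tag{3.1}$$

$$\hat{\mathcal L}\in\operatorname{argmin}_{\|\mathcal L\|_\infty\le\mathbf a}\ \tfrac12\|\mathcal B\odot(\mathcal Y-\mathcal L)\|_{\rm F}^2+\lambda f(\mathcal L),\qquad\lambda>0.\tag{3.2}$$

### 3.2 The Signal Model

**Assumption 3.2** (Rank and bandwidth). Let $1\le r\le s\le d$. The mode-$k$ fibers of $\mathcal L^*$ span a space $U_k$ of dimension at most $r$. It lies in the space $V_k$ of real vectors with spectrum in some symmetric set of at most $s$ frequencies.

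The estimators do not know these frequencies, and $s=d$ imposes no spectral restriction. The mode-$k$ fibers of $\mathcal S_t$ lie in $U_k$ for $k\ne t$, and in $V_t$ for $k=t$.

**Assumption 3.3** (Incoherence). For some $\mu\ge1$ and all $k,t,x,\omega$,

$$\|P_{U_k}e_x\|_2^2\le\frac{\mu r}d,\qquad\|P_{U_k}\chi_\omega\|_\infty^2\le\frac\mu d,\qquad\|\mathcal S_t\|_\infty^2\le\frac{\mu rs}D,\qquad\|\mathcal S_t\|_\wedge^2\le\frac{\mu r}{d^{K-1}}.$$

The last two conditions play the role of mutual incoherence in [6]. Only the lower bounds involve the average condition number

$$\kappa=\max_t\ rs\,\|\mathcal L^*\|_{\rm F}^2\big/f_t(\mathcal L^*)^2 .$$

**Proposition 3.4** (Typical tensors). *Let $\dim V_k=s$. Let $\mathcal L^*$ have any fixed nonzero $r\times\cdots\times r$ Tucker core, and let its factors be independent uniformly random orthonormal $r$-frames in the $V_k$. Then w.h.p. Assumption 3.3 holds with $\mu=C\log^Kd$, and $\|\mathcal L^*\|_\infty^2\le\mu\|\mathcal L^*\|_{\rm F}^2/D$.*

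*If the core is diagonal with entries in $[1,2]$ and $s\ge C\log d$, then also $\kappa\le C$ w.h.p., and every orientation has $s$ Fourier slices of rank $r$.*

The proof is in Appendix C. Two questions remain.

**Q1:** *For which $\theta$ and $q$ does OITNN recover $\mathcal L^*$?*

**Q2:** *Could it succeed with fewer observations, or with fewer orientations?*

## 4 Recovery Guarantees

This section answers **Q1**. All weights are positive, and Assumptions 3.1–3.3 hold. The sampling conditions are

$$\theta=1\qquad\text{or}\qquad\theta^K\ge\Gamma\,\frac{\mu rs}d,\tag{4.1}$$

$$q=1\qquad\text{or}\qquad\Big(\theta p\ge\Gamma\,\frac{\mu^2rs}{d^2}\ \text{ and }\ \theta^Kq\ge\Gamma\,\frac{\mu r}d\Big).\tag{4.2}$$

By (2.1), we want to move $\mathcal S$ onto $\Omega$ by adding small elements of the spaces $N_t$. The fluctuation caused by erasures along mode $t$ can be large in other orientations, but it is small in orientation $t$. We therefore assign it to $N_t$.

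Let $\mathbb H$ be the space of tensors supported on $A_1\times\cdots\times A_K$. A linear map with subscript $k$ acts on mode-$k$ fibers.

**Lemma 4.1** (Missing slices). *Assume (4.1). There are random linear maps $R_k:V_k\to\mathbb R^{A_k}$, independent of the fiber variables, for which the following holds w.h.p. We have $R_kv-v\perp V_k$ for all $v\in V_k$. The tensor $\mathcal X_0=R_K\cdots R_1\mathcal S\in\mathbb H$ equals $\mathcal S+\sum_t\mathcal W_t$ with $\mathcal W_t\in N_t$, and*

$$\|\mathcal W_t\|_{(t)}^2\lesssim\frac{\mu rs}{\theta^Kd},\qquad\|\mathcal X_0\|_\infty^2\lesssim\frac{\mu rs}{\theta^{2K}D},\qquad\|\mathcal X_0\|_\wedge^2\lesssim\frac{\mu r}{(\theta^2d)^{K-1}}.$$

*If $\theta=1$, then $\mathcal W_t=0$.*

**Lemma 4.2** (Missing fibers). *Assume (4.1) and (4.2). W.h.p. every element of $\mathbb H$ is congruent modulo $N_1+\cdots+N_K$ to a tensor supported on $\Omega$. If $\mathcal X\in\mathbb H$ is independent of the fiber variables, then w.h.p. there are $\mathcal W_t\in N_t$ such that $\mathcal Z=\mathcal X+\sum_t\mathcal W_t$ is supported on $\Omega$ and*

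$$\|\mathcal W_t\|_{(t)}^2\lesssim\frac{(\theta d)^{K-2}}q\|\mathcal X\|_\wedge^2+\frac{\mu(\theta d)^{K-1}}{q^Kd}\|\mathcal X\|_\infty^2,\qquad\|\mathcal Z\|_\infty\lesssim q^{-K}\|\mathcal X\|_\infty.\tag{4.3}$$

*If $q=1$, then $\mathcal W_t=0$.*

The lemmas are proved in Appendices A.1 and A.2. Together they give the main theorem.

**Theorem 4.3** (Exact recovery). *Under (4.1) and (4.2), $\mathcal L^*$ is the unique solution of (3.1) with probability at least $1-d^{-10}$.*

The same certificate controls the estimator of [15] under missing fibers.

**Theorem 4.4** (Noisy recovery). *Let $\theta=1$, $s=d$, $p\ge\Gamma\mu^2r/d$ and $\|\mathcal L^*\|_\infty\le\mathbf a$. With $\lambda=\Gamma\sigma\sqrt{\mu pd^{K-2}}$, the estimator (3.2) satisfies*

$$\frac{\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}D\le\Gamma^3\max(\sigma,\mathbf a)^2\,\frac{\mu^2r}{\sqrt{pqd}}.$$

The proofs are in Appendices A.3 and A.4.

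## 5 Lower Bounds

We turn to **Q2**, allowing zero weights. Call $\hat{\mathcal L}$ *admissible* in any of these cases:

- it solves (3.1);
- it solves (3.2) with $\mathbf a=\infty$ and any $\lambda>0$;
- it solves (3.2) with $\mathbf a\ge\|\mathcal L^*\|_\infty$ and $\lambda$ at least the $f$-dual norm of $\sigma\mathcal B\odot\mathcal E$, as in [15].

**Lemma 5.1** (Zero filling). *Let $\mathcal L'$ be obtained from $\mathcal L^*$ by setting some unobserved entries to zero. Every admissible estimator satisfies*

$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}\ge\big(f(\mathcal L^*)-f(\mathcal L')\big)\big/\sqrt{8rs}.$$

**Theorem 5.2** (Necessary sampling). *Let $0<\delta<1$, and suppose that*

$$\theta^K\le\frac{\delta^2s}{4\kappa d}\qquad\text{or}\qquad\theta p\le\frac{\delta^2rs}{4\kappa d^2}.$$

*For any weights, with probability at least $1-\delta$, every admissible estimator satisfies*

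$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\ge\|\mathcal L^*\|_{\rm F}^2/(32\kappa).\tag{5.1}$$

Say that $f$ is *blind to mode $k$* if, in every orientation of positive weight, mode $k$ alone indexes the rows or the columns. Every single TNN is blind to some mode. For $K=3$, so is every sum that omits an orientation.

**Theorem 5.3** (Necessary orientations).

(i) *If $f$ is blind to a mode and $q\le\delta^2s/(4\kappa d)$, then the conclusion of Theorem 5.2 holds.*

(ii) *If $f$ is blind to a mode, $s=d$, and all Fourier slices of $\mathcal L^*$ have rank $r$, then $\mathcal L^*$ solves (3.1) with probability at most $q^{\,d^{K-1}/(\mu\kappa)}$.*

(iii) *If $w_t=0$, then every solution of (3.1) or (3.2) vanishes on all missing mode-$t$ slices. The same is true, for every $t$, if $f$ is replaced by a sum of nuclear norms of matrix unfoldings.*

These statements are proved in Appendix B. With Proposition 3.4 and Theorem 4.3 they give the following.

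**Corollary 5.4.** *Let $\theta=1$ and $s=d$, and let $\mathcal L^*$ be the random tensor with diagonal core from Proposition 3.4.*

(i) *OITNN recovers $\mathcal L^*$ w.h.p. if $p\ge C(r/d)\log^Cd$. For every choice of weights it fails with probability at least $1/2$ if $p\le r/(Cd)$.*

(ii) *Each single TNN fails w.h.p. once the expected number $(1-q)d^{K-1}$ of missing fibers per direction exceeds $C\log^Cd$. For $K=3$ this also holds for each weighted sum of two orientations.*

With missing slices, the bounds identify the recovery region as

$$\theta^K\gtrsim s/d,\qquad\theta p\gtrsim rs/d^2,$$

up to powers of $\mu\kappa\log d$ and a factor $r$ in the first inequality. This holds whenever $q=1$ or $\theta s\ge r$, because the last condition in (4.2) is then redundant up to such powers. To see this, put $y=s/(\theta^Kd)\le1$. The inequality $\theta p\ge rs/d^2$ reads $q^K\ge y^2\theta^{K-1}r/s$. If $\theta s\ge r$, the right side is at least $(yr/s)^K$, so $\theta^Kq\ge r/d$.

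For example, take $K=3$, bounded $r$ and $s=d^{0.7}$. Up to logarithms, OITNN succeeds from $d^{1.8}$ entries while only a fraction $d^{-0.1}$ of the slices in each mode is seen at all. By Theorem 5.3(iii), each TNN and each unfolding norm returns zero on almost the whole tensor.

## 6 Conclusion and Discussion

Under structured erasures, several orientations change what can be recovered. With missing fibers, OITNN is exact at the sampling ratio required in [15] for independent entries, up to logarithms, while TNN needs nearly all entries. OITNN also restores missing slices of spectrally sparse tensors.

The results have two limitations.

1) The thresholds are those of OITNN and are not information-theoretic. For $q=1$, interpolating fibers by $\ell_1$ minimization one mode at a time needs only $\theta\gtrsim s/d$ [3]. The $K$-th root is thus a cost of this particular norm.

2) Theorem 4.4 gives consistency, but its rate is slower than the uniform-sampling rate in [15]. We do not claim that it is optimal.

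## References

[1] A. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, Matrix chaos inequalities and chaos of combinatorial type, In *STOC*, 2025.

[2] E. Candès, X. Li, Y. Ma and J. Wright, Robust principal component analysis? *J. ACM* 58 (2011).

[3] E. Candès, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, *IEEE Trans. Inform. Theory* 52 (2006).

[4] M. Duarte and R. Baraniuk, Kronecker compressive sensing, *IEEE Trans. Image Process.* 21 (2012).

[5] D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory* 57 (2011).

[6] B. Huang, C. Mu, D. Goldfarb and J. Wright, Provable models for robust low-rank tensor completion, *Pac. J. Optim.* 11 (2015).

[7] A. Maurer, A vector-contraction inequality for Rademacher complexities, In *ALT*, 2016.

[8] C. Mu, B. Huang, J. Wright and D. Goldfarb, Square deal: lower bounds and improved relaxations for tensor recovery, In *ICML*, 2014.

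[9] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, *IEEE Trans. Inform. Theory* 61 (2015).

[10] H. Shu et al., Guaranteed multidimensional time series prediction via deterministic tensor completion theory, arXiv:2501.15388.

[11] M. Sørensen and L. De Lathauwer, Fiber sampling approach to canonical polyadic decomposition and application to tensor completion, *SIAM J. Matrix Anal. Appl.* 40 (2019).

[12] B. Su, J. You, H. Cai and L. Huang, Guaranteed sampling flexibility for low-tubal-rank tensor completion, arXiv:2406.11092.

[13] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[14] A. Wang, C. Li, Z. Jin and Q. Zhao, Robust tensor decomposition via orientation invariant tubal nuclear norms, In *AAAI*, 2020.

[15] A. Wang, G. Zhou, Z. Jin and Q. Zhao, Noisy tensor completion via orientation invariant tubal nuclear norm, *Pac. J. Optim.* 18 (2022).

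[16] G. Watson, Characterization of the subdifferential of some matrix norms, *Linear Algebra Appl.* 170 (1992).

[17] T. Yokota, B. Erem, S. Guler, S. Warfield and H. Hontani, Missing slice recovery for tensors using a low-rank model in embedded space, In *CVPR*, 2018.

[18] Z. Zhang and S. Aeron, Exact tensor completion using t-SVD, *IEEE Trans. Signal Process.* 65 (2017).

[19] Y. Zheng, T. Huang, X. Zhao, T. Jiang, T. Ji and T. Ma, Tensor N-tubal rank and its convex relaxation for low-rank tensor recovery, *Inform. Sci.* 532 (2020).

## A Proofs of the Results in Sec. 4

We may assume that $d$ is large, since otherwise the hypotheses force $\theta=q=1$. Both lemmas use the golfing scheme of [5], with the Bernoulli splitting of [2]. By definition, $N_t$ contains the following tensors:

**(N1)** those whose mode-$t$ fibers are orthogonal to $V_t$;

**(N2)** those annihilated by both $P_{U_{t-1}}$ and $\prod_{k\ne t-1,t}P_{U_k}$, each projector acting in its own mode.

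### A.1 Proof of Lemma 4.1

For $\theta=1$, let $R_k$ be the inclusion. Otherwise $\theta\ge\Gamma s/d$. Fix a mode and drop its index.

Write $A$ as the union of $\ell=\lceil C\log d\rceil$ independent Bernoulli sets of density $\theta'\ge\theta/\ell$. Let $T_l$ be multiplication by the indicator of the $l$-th set divided by $\theta'$, and let $M_l=P_V(\mathrm{Id}-T_l)$ on $V$.

Let $h$ be a fixed matrix-valued function on $\mathbb Z_d$ whose entries lie in the complexification of $V$, and put $|h|=\max_x\|h(x)\|$. The entries and squared row norms of $P_V$ are at most $s/d$ in modulus. Hence (2.2) gives w.h.p.

$$\|M_l\|\le\tfrac12,\qquad|M_lh|\le\tfrac12|h|,\qquad\max_\omega\Big\|\sum_x\chi_\omega(x)(T_lh-h)(x)\Big\|\lesssim\theta^{-1/2}|h|.$$

The first bound also gives $\|T_lv\|_2^2=\langle v,T_lv\rangle/\theta'\le2\|v\|_2^2/\theta'$ on $V$.

Put $h_0=h$, $h_l=M_lh_{l-1}$ and $\tilde Rh=\sum_lT_lh_{l-1}$. The estimates apply in each round, since $h_{l-1}$ is independent of $T_l$. Telescoping gives

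$$\tilde Rh-h=-h_\ell+\sum_l(\mathrm{Id}-P_V)(T_l-\mathrm{Id})h_{l-1}.$$

Let $M=M_\ell\cdots M_1$ and $R=\tilde R(\mathrm{Id}-M)^{-1}$. Then $P_VR=\mathrm{Id}$, and $\|M\|,\|R-\tilde R\|\le d^{-3}$. Since $\mathrm{Id}-P_V$ only deletes Fourier coefficients, we obtain w.h.p.

$$\|R\|\lesssim\theta^{-1/2},\qquad|Rh|\lesssim\theta^{-1}|h|,\qquad\max_\omega\Big\|\sum_x\chi_\omega(x)(Rh-h)(x)\Big\|\lesssim\theta^{-1/2}|h|.\tag{A.1}$$

Construct $R_1,\dots,R_K$ independently, and let $\mathcal W_t=(R_t-\mathrm{Id})\prod_{k<t}R_k\,\mathcal S$. These tensors sum to $\mathcal X_0-\mathcal S$, and $\mathcal W_t\in N_t$ by (N1).

Take $h(x)=\mathcal S[t,e_x]$, for which $|h|^2\le d^{K-1}\|\mathcal S\|_\infty^2\le\mu rs/d$. The maps $R_k$ with $k<t$ multiply Fourier slices on the left or right. The first and third bounds in (A.1) therefore give the estimate for $\mathcal W_t$.

Applying the second bound to all fibers, one mode after another, gives the estimate for $\|\mathcal X_0\|_\infty$.

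Finally, the scalar case of the third bound gives

$$\|(R_t\mathcal S)[t,\chi_\omega]\|_\infty\lesssim\|\mathcal S\|_\wedge+\theta^{-1/2}\|\mathcal S\|_\infty\lesssim\sqrt{\mu r/d^{K-1}}.$$

Each of the other $K-1$ maps costs a factor $\lesssim\theta^{-1}$, which proves the estimate for $\|\mathcal X_0\|_\wedge$. $\square$

### A.2 Proof of Lemma 4.2

The case $q=1$ is trivial, so let $q<1$. Put $n=2\theta d$ and $\nu=2\mu r/(\theta d)$. By (4.2) and $s\ge r$,

$$1/n\le\nu,\qquad\nu^2\le4q^K/\Gamma.\tag{A.2}$$

Let $P_k$ be the orthogonal projector in $\mathbb R^{A_k}$ onto the restriction of $U_k$, and restrict $\chi_\omega$ to $A_k$ as well. We claim that w.h.p.

$$|A_k|\le n,\qquad\|P_ke_x\|_2^2\le\nu,\qquad\|P_k\chi_\omega\|_\infty\lesssim\sqrt{\mu/d}.\tag{A.3}$$

This is immediate for $\theta=1$. Otherwise $r\nu\le2/\Gamma$ by (4.1), and the first bound is Chernoff's inequality. Let $u_x$ be the rows, written as columns, of an orthonormal basis matrix of $U_k$. Put

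$$G=\theta^{-1}\sum_{x\in A_k}u_xu_x^\top,\qquad z=\theta^{-1}\sum_{x\in A_k}\chi_\omega(x)u_x .$$

By (2.2), both are within $\lesssim\sqrt\nu$ of their means, and $\mathbb EG=\mathrm{Id}$. Hence $\|P_ke_x\|_2^2=\theta^{-1}u_x^\top G^{-1}u_x\le\nu$. Also $(P_k\chi_\omega)(x)=u_x^\top G^{-1}z$ differs from the unrestricted value $(P_{U_k}\chi_\omega)(x)$ by $\lesssim\sqrt{\mu r\nu/d}$. This proves (A.3).

Condition on the slices and work on $A_1\times\cdots\times A_K$. Put $\xi^j=b^j/q-1$ and $\xi^J=\prod_{j\in J}\xi^j$. Call $g$ *flat* if $\|g\|_2\le1$ and $\|g\|_\infty\le\sqrt\nu$.

**Lemma A.1.** *Suppose $1/n\le\nu\le q^{K/2}$. For a fixed, possibly complex, tensor $\mathcal X$ and fixed vectors, the following hold w.h.p.*

(a) $\|(\xi^t\odot\mathcal X)[t,g]\|\lesssim\sqrt{n^{K-2}/q}\;\|\mathcal X[t,g]\|_\infty$.

(b) *If $|J|\ge2$, then $\|(\xi^J\odot\mathcal X)[t,g]\|\lesssim\sqrt{n^{K-1}/q^K}\;\|g\|_\infty\|\mathcal X\|_\infty$ for every $t$.*

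(c) *If $j\notin I\ne\emptyset$, contracting $\xi^j\odot\mathcal X$ with flat vectors in the modes of $I$ gives entries $\lesssim q^{-1/2}\|\mathcal X\|_\infty$.*

(d) *If $|J|\ge2$ and $|I|\ge K-1$, the same contraction of $\xi^J\odot\mathcal X$ gives entries $\lesssim q^{-K/2}\|\mathcal X\|_\infty$.*

*Proof.* Parts (a) and (c) are direct applications of (2.2), using $1/n\le\nu\le q$. For the others we iterate (2.2), as is customary for matrix chaoses [1]. Consider matrices

$$M=\sum_x\xi^J(x)c(x)\,e_{x_{I_1}}e_{x_{I_2}}^\top,\qquad|c(x)|\le\prod_k\beta_k(x_k),$$

whose rows and columns are indexed by the coordinates in sets of modes $I_1$ and $I_2$.

Apply (2.2) to one family $\xi^j$, conditionally on the others. Its right side involves the coefficient matrices stacked vertically, horizontally and block-diagonally. Each of these has the same form as $M$, with $j$ removed from $J$ and with the set $E_j$ of modes other than $j$ added to $I_1$, to $I_2$, or to both. The respective costs are $q^{-1/2}$, $q^{-1/2}$ and $q^{-1}$.

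After $|J|\ge2$ steps, the matrix is deterministic and $I_1\cup I_2$ contains all modes. It is block diagonal over the coordinates in $F=I_1\cap I_2$. Bounding each block by its Frobenius norm gives

$$\|M\|\lesssim\max\ q^{-(K+m)/2}\prod_{k\in F}\|\beta_k\|_\infty\prod_{k\notin F}\|\beta_k\|_2 .$$

The maximum is over the $3^{|J|}$ outcomes, and $m\le K$ counts the block-diagonal steps. If $m=1$ then $|F|\ge K-1$, and if $m\ge2$ then $|F|=K$.

For (b), normalize so that $\beta_k\equiv1$. Both $I_1$ and $I_2$ start nonempty. Any two sets $E_j$ intersect because $K\ge3$. So if $F$ were empty, they would all have been added to one side. That side would contain every mode and meet the other side, a contradiction. Thus $|F|\ge1$. The cases $m=0$, $m=1$ and $m\ge2$ give at most $\sqrt{n^{K-1}/q^K}$ times $1$, $(qn)^{-1/2}$ and $(q^Kn^{K-1})^{-1/2}$ respectively. These factors are at most one.

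For (d), start from $I_1=I_2=\emptyset$. Let $\beta_k$ be the modulus of the flat vector for $k\in I$, and a standard basis vector otherwise. The three cases give at most $q^{-K/2}$ times $1$, $(\nu/q)^{1/2}$ and $\nu q^{-K/2}$. Again these factors are at most one. $\square$

**One round.** Write $P_I=\prod_{k\in I}P_k$, and define commuting projectors on $\mathbb H$ by

$$Q_t=(\mathrm{Id}-P_{t-1})\Big(\mathrm{Id}-\prod_{k\ne t-1,t}P_k\Big),\qquad\Pi=\prod_t(\mathrm{Id}-Q_t).$$

The range of $Q_t$ lies in $N_t$ by (N2).

Consider a joint eigenspace of the $P_k$. If at most one $P_k$ vanishes on it, then all $Q_t$ vanish. If two vanish, label them $P_k,P_l$ with $l\ne k+1$, which is possible since $K\ge3$. Then $Q_{k+1}=\mathrm{Id}$ on that eigenspace. Consequently

$$\Pi=\sum_kP_{E_k}-(K-1)P_1\cdots P_K.\tag{A.4}$$

For $\mathcal X\in\mathbb H$, let $\mathcal H=\sum_{|J|\ge2}\xi^J\odot\mathcal X$ and define

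$$W_t\mathcal X=Q_t(\xi^t\odot\mathcal X)+Q_t\prod_{k<t}(\mathrm{Id}-Q_k)\mathcal H,\qquad M\mathcal X=-\sum_j(\mathrm{Id}-Q_j)(\xi^j\odot\mathcal X)-\Pi\mathcal H .$$

Expanding $\prod_j(1+\xi^j)$ gives

$$q^{-K}\mathcal B\odot\mathcal X=\mathcal X-M\mathcal X+\sum_tW_t\mathcal X.\tag{A.5}$$

We estimate these terms for fixed $\mathcal X$. In orientation $t$, projectors in the other modes do not increase the spectral norm of a Fourier slice, and $P_t$ replaces $\chi_\omega$ by $P_t\chi_\omega$. By (A.3) and Lemma A.1(a), (b),

$$\|W_t\mathcal X\|_{(t)}\lesssim\sqrt{n^{K-2}/q}\,\|\mathcal X\|_\wedge+\sqrt{\mu n^{K-1}/(q^Kd)}\,\|\mathcal X\|_\infty.\tag{A.6}$$

By (A.4), $M\mathcal X$ is a bounded combination of terms $P_I(\xi^J\odot\mathcal X)$ of the types in (c) and (d). The vectors $P_ke_x/\sqrt\nu$, $\chi_\omega/\sqrt{2\theta}$ and $P_k\chi_\omega/\sqrt{2\theta}$ are flat. The entries of $M\mathcal X$ are therefore $\lesssim(\sqrt{\nu/q}+\nu q^{-K/2})\|\mathcal X\|_\infty$.

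For the entries of the Fourier slices of $P_I(\xi^J\odot\mathcal X)$ in orientation $t$, there are three cases.

- If $J=\{t\}$, then $\xi^t$ commutes with the transform. Part (c) gives $\sqrt{\nu/q}\,\|\mathcal X\|_\wedge$.
- If $J=\{j\}$ with $j\ne t$, part (c) for $I\cup\{t\}$ gives $\sqrt{\theta/q}\,\|\mathcal X\|_\infty$.
- If $|J|\ge2$, part (d) for $I\cup\{t\}$ gives $\sqrt{\theta\nu/q^K}\,\|\mathcal X\|_\infty$, since $I$ contains a mode other than $t$.

Using (A.2), we conclude that w.h.p.

$$\|M\mathcal X\|_\infty\le\tfrac14\|\mathcal X\|_\infty,\qquad\|M\mathcal X\|_\wedge\le\tfrac14\|\mathcal X\|_\wedge+\psi\|\mathcal X\|_\infty,\qquad\psi\lesssim\sqrt{\theta/q^{K-1}}.\tag{A.7}$$

**Iteration.** Write each $b^j$ as the maximum of $\ell=\lceil C\log d\rceil$ independent copies of density $q'\ge q/\ell$. The resulting masks $\mathcal B^{(l)}$ are supported on $\Omega$. Replacing $q$ by $q'$ costs only logarithms, so (A.6) and (A.7) hold for the corresponding maps $W_t^{(l)}$ and $M^{(l)}$.

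Let $\mathcal X^{(0)}=\mathcal X$ and $\mathcal X^{(l)}=M^{(l)}\mathcal X^{(l-1)}$. Independence of the rounds gives

$$\|\mathcal X^{(l)}\|_\infty\le4^{-l}\|\mathcal X\|_\infty,\qquad\|\mathcal X^{(l)}\|_\wedge\le4^{-l}\big(\|\mathcal X\|_\wedge+4l\psi\|\mathcal X\|_\infty\big).$$

Define linear maps $\bar M\mathcal X=\mathcal X^{(\ell)}$, $\bar W_t\mathcal X=\sum_lW_t^{(l)}\mathcal X^{(l-1)}$ and $\bar Z\mathcal X=(q')^{-K}\sum_l\mathcal B^{(l)}\odot\mathcal X^{(l-1)}$. Summing (A.5) gives $\bar Z=\mathrm{Id}-\bar M+\sum_t\bar W_t$. The tensors $\bar W_t\mathcal X$ and $\bar Z\mathcal X$ satisfy (4.3).

It remains to remove $\bar M$. Apply the same bounds to every standard basis tensor of $\mathbb H$. Since $q\ge1/d$, the maps $\bar W_t$ and $\bar Z$ have operator norms at most $d^{C_1}$, where $C_1$ does not depend on the constant in $\ell$. Also $\|\bar M\|\le D4^{-\ell}$.

Choose that constant large. Then $\mathrm{Id}-\bar M$ is invertible, and composing $\bar W_t$ and $\bar Z$ with its inverse preserves (4.3). The identity

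$$\bar Z(\mathrm{Id}-\bar M)^{-1}=\mathrm{Id}+\sum_t\bar W_t(\mathrm{Id}-\bar M)^{-1}$$

holds on all of $\mathbb H$ and proves both assertions. $\square$

### A.3 Proof of Theorem 4.3

Apply Lemma 4.2 to the tensor $\mathcal X_0$ of Lemma 4.1. If $q<1$, the first bound in (4.3) becomes

$$\|\mathcal W_t\|_{(t)}^2\lesssim\frac{\mu r}{\theta^Kqd}+\frac{\mu^2rs}{\theta pd^2}\le\frac2\Gamma .$$

Adding the corrections from the two lemmas gives $\mathcal Z=\mathcal S+\sum_t\mathcal W_t$ supported on $\Omega$, with $\mathcal W_t\in N_t$ and $\|\mathcal W_t\|_{(t)}\le w_t/2$.

For any $\Delta$, let $\mathcal G_t\in N_t$ be the sign tensor of $P_{N_t}\Delta$ in orientation $t$. By (2.1), $\mathcal S_t+\mathcal W_t/w_t+\mathcal G_t/2\in\partial f_t(\mathcal L^*)$. Hence

$$f(\mathcal L^*+\Delta)-f(\mathcal L^*)\ge\langle\mathcal Z,\Delta\rangle+\tfrac12\varphi(\Delta),\qquad\varphi(\Delta):=\sum_tw_tf_t(P_{N_t}\Delta).\tag{A.8}$$

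Suppose that $\mathcal L^*+\Delta$ solves (3.1). Then $\Delta$ vanishes on $\Omega$, and (A.8) forces $\Delta\perp N:=N_1+\cdots+N_K$.

Modulo $N$, every tensor is congruent to one in $V_1\otimes\cdots\otimes V_K$ by (N1). That tensor is congruent to one in $\mathbb H$ through the maps $R_k$, and then to one supported on $\Omega$ by Lemma 4.2. Thus $\Delta$ is orthogonal to every tensor, so $\Delta=0$. $\square$

### A.4 Proof of Theorem 4.4

Here $P_k=P_{U_k}$. Conditions (4.1) and (4.2) hold, so (A.8) holds w.h.p., with $\|\mathcal Z\|_{\rm F}^2\le|\Omega|\,\|\mathcal Z\|_\infty^2\lesssim\mu rd/p$.

**Step 1: A bound on random linear forms.** Put $c_0=1$ and $c_j=\prod_{i\le j}(b^i/q)$. Along a mode-$k$ fiber, any product of distinct factors $b^i/q$ with $i\ne k$ has independent entries. Since $pd\ge\Gamma$, its sum is w.h.p. at most $2d$. Therefore $c_j$ sums to at most $2d/q$ along every mode-$j$ fiber, and to at most $4d^2$ over every two-dimensional coordinate plane.

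Condition on this event. Let $\mathcal N=\sqrt{c_j}\odot\mathcal G$, where $\mathcal G$ has independent Gaussian or sign entries. The series bound in Sec. 2.2 and (A.4) give w.h.p., for all $I$ and $t$,

$$\|P_I\mathcal N\|_{(t)}\lesssim\sqrt{\mu d^{K-2}},\qquad\|\Pi\mathcal N\|_{\rm F}\lesssim\sqrt{D(\mu r/d)^{K-1}}\le\mu r\sqrt{d^{K-2}}.$$

Now use $\mathrm{Id}=\Pi+\sum_tQ_t\prod_{k<t}(\mathrm{Id}-Q_k)$ and $f_t(Q_t\Delta)\le f_t(P_{N_t}\Delta)$. For all $\Delta$ with $\|\Delta\|_\infty\le2\mathbf a$, this gives

$$\langle\mathcal N,\Delta\rangle\lesssim\sqrt{\mu d^{K-2}}\,\big(r\mathbf a\sqrt{\mu D}+\varphi(\Delta)\big).\tag{A.9}$$

**Step 2: The observed error.** Let $\Delta=\hat{\mathcal L}-\mathcal L^*$. Optimality and (A.8) give

$$\tfrac12\|\mathcal B\odot\Delta\|_{\rm F}^2+\tfrac\lambda2\varphi(\Delta)\le\sigma\sqrt p\,\langle\sqrt{c_K}\odot\mathcal E,\Delta\rangle+\lambda\|\mathcal Z\|_{\rm F}\|\mathcal B\odot\Delta\|_{\rm F}.$$

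Apply (A.9). By the choice of $\lambda$, its $\varphi$ term is absorbed on the left. Thus w.h.p.

$$\|\mathcal B\odot\Delta\|_{\rm F}^2\le\lambda\Phi,\qquad\varphi(\Delta)\le\Phi,$$

for a deterministic $\Phi\lesssim\Gamma\mu^{3/2}r\max(\sigma,\mathbf a)\sqrt{D/p}$.

**Step 3: The full error.** We have

$$\|\Delta\|_{\rm F}^2-p^{-1}\|\mathcal B\odot\Delta\|_{\rm F}^2=\sum_j\langle c_{j-1}-c_j,\Delta\odot\Delta\rangle.$$

Take suprema over the fixed set $\{\|\Delta\|_\infty\le2\mathbf a,\ \varphi(\Delta)\le\Phi\}$. Given $c_{j-1}$, the $j$-th term is a sum of independent centered contributions from the mode-$j$ fibers $y$. Symmetrization bounds its expected supremum by

$$2\,\mathbb E\sup\sum_y\epsilon_y\|(\sqrt{c_j}\odot\Delta)_y\|_2^2 .$$

On these fibers, the squared norm is $4\mathbf a\sqrt{2d/q}$-Lipschitz. By (2.3) and (A.9), the expectation is

$$\lesssim\mathbf a\sqrt{\mu d^{K-1}/q}\,\big(r\mathbf a\sqrt{\mu D}+\Phi\big)\lesssim\Gamma\max(\sigma,\mathbf a)^2\frac{\mu^2rD}{\sqrt{pqd}}.$$

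Also $\lambda\Phi/p\lesssim\Gamma^2\max(\sigma,\mathbf a)^2\mu^2rD/(pd)$, and $pd\ge\sqrt{pqd}$. The exceptional events contribute negligibly, because $\|\Delta\|_\infty\le2\mathbf a$ and $c_j\le d$. Adding the bounds proves the theorem. $\square$

## B Proofs of the Results in Sec. 5

*Proof of Lemma 5.1.* Let $\Delta=\hat{\mathcal L}-\mathcal L^*$. We first show that

$$f(\hat{\mathcal L})\le f(\mathcal L')+f(\Delta).\tag{B.1}$$

For (3.1), and for $\mathbf a=\infty$, the tensor $\mathcal L'+\Delta$ has the same observed entries as $\hat{\mathcal L}$, which gives (B.1). In the remaining case $\mathcal L'$ is feasible. Comparing objective values gives $\lambda(f(\hat{\mathcal L})-f(\mathcal L'))\le\sigma\langle\mathcal B\odot\mathcal E,\Delta\rangle\le\lambda f(\Delta)$.

The Fourier slices of $\Delta-P_{N_t}\Delta$ have total rank at most $2rs$, so $f_t(\Delta-P_{N_t}\Delta)\le\sqrt{2rs}\,\|\Delta\|_{\rm F}$. Also $f_t(\mathcal L^*+P_{N_t}\Delta)=f_t(\mathcal L^*)+f_t(P_{N_t}\Delta)$. Hence

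$$f(\hat{\mathcal L})\ge f(\mathcal L^*)+f(\Delta)-\sqrt{8rs}\,\|\Delta\|_{\rm F}.$$

Combining this with (B.1) proves the lemma. $\square$

*Proof of Theorem 5.2.* We have $f(\mathcal L^*)\ge\sqrt{rs/\kappa}\,\|\mathcal L^*\|_{\rm F}$. It suffices to find $\mathcal L'$ as in Lemma 5.1 with $\mathbb Ef(\mathcal L')\le\frac\delta2f(\mathcal L^*)$. Markov's inequality then gives $f(\mathcal L')\le f(\mathcal L^*)/2$ with probability at least $1-\delta$, and the lemma gives (5.1).

In the first case, zero only the missing slices. All Fourier slices still have rank at most $r$, so

$$\mathbb Ef(\mathcal L')\le\sqrt{rd}\;\mathbb E\|\mathcal L'\|_{\rm F}\le\sqrt{rd\,\theta^K}\,\|\mathcal L^*\|_{\rm F}.$$

In the second case, take $\mathcal L'=\mathcal B\odot\mathcal L^*$. Its Fourier slices in orientation $t$ have at most $|A_{t-1}|$ nonzero rows. By Cauchy–Schwarz, $\mathbb Ef(\mathcal L')\le d\sqrt{\theta p}\,\|\mathcal L^*\|_{\rm F}$. In each case the hypothesis gives the required inequality. $\square$

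*Proof of Theorem 5.3.* In (i) and (ii), let $f$ be blind to mode $k$.

(i) The mode-$k$ fibers of $\mathcal L'=b^k\odot\mathcal L^*$ lie in $U_k$. Its Fourier slices therefore have rank at most $r$ in every weighted orientation. So $\mathbb Ef(\mathcal L')\le\sqrt{rdq}\,\|\mathcal L^*\|_{\rm F}$, and we conclude as above.

(ii) Let $\mathcal H=(1-b^k)\odot\mathcal S$. It vanishes on $\Omega$, and its mode-$k$ fibers lie in $U_k$. In each weighted orientation, every Fourier slice of $\mathcal L^*$ has the whole complexification of $U_k$ as its column or row space. Hence $\mathcal H\perp N_t$. By (2.1), the derivative of $f$ at $\mathcal L^*$ in the direction $-\mathcal H$ is

$$-\langle\mathcal S,\mathcal H\rangle=-\|\mathcal H\|_{\rm F}^2 .$$

Thus $\mathcal L^*$ can be optimal only if every nonzero mode-$k$ fiber of $\mathcal S$ survives. Now $\|\mathcal S\|_{\rm F}^2\ge f(\mathcal L^*)^2/\|\mathcal L^*\|_{\rm F}^2\ge rd/\kappa$, while each fiber has squared norm at most $\mu rd^2/D$. There are therefore at least $d^{K-1}/(\mu\kappa)$ such fibers.

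(iii) Setting a missing mode-$t$ slice to zero preserves feasibility and the data term. It deletes rows or columns from each unfolding, and from each Fourier slice in orientations other than $t$. No singular value increases. If the slice was nonzero, the sum of their squares decreases, so the penalty strictly decreases. $\square$

## C Proof of Proposition 3.4

Each factor column is uniform on the unit sphere of $V_k$, and $\|P_{V_k}e_x\|_2^2=s/d$. Its entries are therefore w.h.p. at most $C\sqrt{\log d/d}$, which gives the first incoherence bound.

For fixed $u,v\in V_k$, concentration on the Grassmannian gives w.h.p.

$$\big|\langle u,P_{U_k}v\rangle\big|\le|\langle u,v\rangle|+C\|u\|_2\|v\|_2\sqrt{\log d/s}.$$

Take $u=P_{V_k}e_x$, and let $v$ be the real or imaginary part of $P_{V_k}\chi_\omega$. This gives the second bound.

For the others, say that a random vector $g$ has *scale* $\tau$ if $\|\langle g,v\rangle\|_{L^m}\le C\tau\sqrt m\,\|v\|_2$ for all $v$ and all $m\ge2$. By Minkowski's inequality, contracting a fixed tensor $\mathcal T$ with $k$ independent such vectors gives $L^m$ norm at most $(C\sqrt m)^k\tau_1\cdots\tau_k\|\mathcal T\|_{\rm F}$. We use this with $m$ of order $\log d$.

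Fix $t$. Apply independent uniform orthogonal maps of $V_k$ in the modes $k\ne t$. In mode $t$, apply a Fourier multiplier with an independent sign on each pair $\{\omega,-\omega\}$. These maps preserve the law of $\mathcal L^*$ and commute with forming $\mathcal S_t$.

Their adjoints turn each $P_{V_k}e_x$ into a vector of scale $d^{-1/2}$, and turn $P_{V_k}\chi_\omega$, for $k\ne t$, into one of scale $s^{-1/2}$. Since $\|\mathcal S_t\|_{\rm F}^2\le rs$, this bounds $\|\mathcal S_t\|_\infty$ and the entries of $\mathcal S_t[k,\chi_\omega]$ for $k\ne t$. For $k=t$, use $\|\mathcal S_t[t,\chi_\omega]\|_{\rm F}^2\le r$ and contract the other modes. The same argument bounds $\|\mathcal L^*\|_\infty$.

Finally, let the core be diagonal with entries $\gamma_i\in[1,2]$, and let $\hat u_i$ be the Fourier transforms of the mode-$t$ factor columns. The singular values of $\mathcal L^*[t,\chi_\omega]$ are $\gamma_i|\hat u_i(\omega)|$. They are almost surely nonzero at all $s$ frequencies.

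The function $u\mapsto\|\hat u\|_1$ is $\sqrt s$-Lipschitz on the unit sphere of $V_t$ and has mean at least $\sqrt s/C$. For $s\ge C\log d$, concentration on the sphere gives $f_t(\mathcal L^*)\ge r\sqrt s/C$ w.h.p. Since $\|\mathcal L^*\|_{\rm F}^2\le4r$, we get $\kappa\le C$. $\square$
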